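\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}{\mathbf 1}

\title{Linear Function Approximation without Contraction:\\
Horizon-Free and Average-Reward Regret\\ from Realizability Alone}
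\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with linear function approximation is classically stabilized by preserving the Bellman contraction. This introduces a bias whose bound grows with the horizon, and it gives nothing without discounting. We show that contraction is not needed. Suppose only that the optimal Q-function is within $\zeta$ of the span of $d$ arbitrary features. We give a model-free algorithm whose regret along one trajectory of length $T$ is $\widetilde O(12^d\sqrt{BT})+O(\zeta T)$, where $B$ bounds the Q-function, in both discounted and average-reward Markov decision processes. In realizable episodic problems with total reward at most one, its regret over $K$ episodes is $\widetilde O(12^d\sqrt K)$, and the horizon appears only in a logarithm. We assume no Bellman completeness, mixing, coverage, simulator, or bound on the number of actions. Together with a lower bound, this identifies the minimax regret under linear realizability as $2^{\Theta(d)}\sqrt{BT}$ for large $T$, up to logarithmic factors. The algorithm relies on convexity of the temporal-difference error. It acts greedily for coefficients extrapolated beyond the plausible ones, and these can be taken from a net whose resolution does not depend on the horizon. We also show that the phenomenon is finite-dimensional. For smooth functions of a $p$-dimensional embedding, a horizon exponent of $p/2-O(\log p)$ is unavoidable at every order of smoothness.
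\end{abstract}

\section{Introduction}

In a large Markov decision process (MDP), value-based reinforcement learning (RL) represents the optimal action-value function $Q^*$ by a small number of features. The weakest natural requirement on the features is \emph{realizability}: $Q^*$ is equal, or close, to a linear combination of them. This requirement says nothing about the Bellman updates of other functions, and the usual recursions can diverge under it \cite{baird}.

The classical remedy is to approximate by nonexpansive averaging, so that the Bellman contraction survives \cite{gordon}. Wang \cite{wang} develops this principle for Q-learning from one trajectory. A compression map $\mathrm K$ and a reconstruction map $\Phi$, both nonexpansive, define a contraction on a latent space, and its fixed point is learned at the parametric rate. The reconstructed limit $q^*$ satisfies
\begin{equation}\label{eq:wang}
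\norm{Q^*-q^*}\le H\norm{Q^*-\Phi\mathrm KQ^*},\qquad H:=\frac1{1-\gamma},
\end{equation}
where $\gamma$ is the discount factor and $\norm{\cdot}$ is the sup norm.

Stability of this kind is expensive at long horizons. Since $\Phi\mathrm K$ averages, the right side of \eqref{eq:wang} is generally positive even when $Q^*$ lies in the range of $\Phi$. To make it small one must enlarge the latent space. For example, suppose that the right side is to be at most $\norm{Q^*}$ for every linear function $Q^*$ on the unit sphere of $\R^d$. Then $\norm{\mathrm KQ^*}\ge\gamma\norm{Q^*}$, so the latent coordinates define a covering of the sphere by caps of radius $\arccos\gamma$. This takes order $H^{(d-1)/2}$ coordinates, and no finite number suffices at $\gamma=1$.

Is this cost a feature of the method or of the problem? Some exponential dependence on $d$ is necessary, by a theorem of Weisz, Amortila, and Szepesv\'ari \cite{was}. However, the published upper bounds that we know of under realizability alone cost much more. They are exponential in the horizon \cite{was}, or they put $d$ in the exponent of the horizon and the accuracy, as happens when the features are rounded to aggregate states \cite{dong}.

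We show that a single factor $2^{\Theta(d)}$ is the whole price of assuming only realizability. If $\norm{Q^*}\le B$ and the approximation error of the features is $\zeta$, one algorithm achieves
\[
\text{regret after $T$ steps}\;=\;\widetilde O\bigl(12^d\sqrt{BT}\bigr)+O(\zeta T)
\]
for discounted and for average-reward problems, along one trajectory without resets. In episodic problems its regret is horizon-free up to a logarithm. The approximation error is multiplied by an absolute constant. A lower bound shows that the dependence on $T$, $B$, and $\zeta$ is optimal up to logarithms, and that the dependence on $d$ is optimal up to the base of the exponential. An explicit variant runs in time $d^{O(d)}\,\widetilde O(T)$.

The proof replaces contraction by convexity. Let $F(\theta)$ be the sum of the temporal-difference errors of the coefficient vector $\theta$ along a trajectory. Whatever policy produced the trajectory, $F$ is convex and vanishes at the true coefficient $\theta^*$, up to noise. Therefore
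\begin{equation}\label{eq:idea}
\theta^*=\tfrac12(\ell+w)\quad\Longrightarrow\quad F(\ell)\ge0\ \text{ or }\ F(w)>0 .
\end{equation}
Now let the trajectory be produced by the greedy policy of $\ell$. In the first case, that policy has earned at least what $\ell$ predicted. In the second case, a subgradient at $w$ separates $w$ from $\theta^*$. Neither $\ell$ nor $w$ needs to be close to $\theta^*$. We can therefore take $w$ near the center of the set of plausible coefficients and $\ell$ from a coarse net of an enlargement of that set. The net has $2^{O(d)}$ points, regardless of the horizon and the target accuracy.

We then return to the two kinds of architecture considered in \cite{wang}. For a frozen neural network, our result replaces the bias in \eqref{eq:wang} by the best approximation error of the output layer. For smooth functions of a $p$-dimensional embedding, we prove a negative result: the sample complexity exceeds that of the corresponding bandit problem by a factor $H^{p/2-O(\log p)}$, however smooth $Q^*$ is. In that setting, a horizon exponent proportional to the dimension is a feature of the problem.

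\subsection{Literature Review}

\paragraph{Linear realizability.}
In deterministic systems, realizability allows efficient learning \cite{wen}. In stochastic systems, \cite{was} proves lower bounds of $\min\{e^{\Omega(d)},\Omega(2^m)\}$ for horizon $m$ and $e^{\Omega(d)}$ under discounting. It also gives a simulator-based upper bound of $\widetilde O(m^5d^{m+1}/\epsilon^2)$. Our Theorem~\ref{thm:lower} adapts the constructions of \cite{was,wwk} to regret, and we claim no new idea for it. Bounds polynomial in $d$ require more structure, such as linear dynamics \cite{jin}, Bellman completeness \cite{zanette,mro,lbc}, low Bellman rank or a linear $V^*$ as well \cite{jiang,bilinear}, or a small core set \cite{shariff}. Average-reward and horizon-free regret bounds are known for linear dynamics \cite{wei,zhang}. Computational lower bounds appear in \cite{kane}.

\paragraph{Approximation error.}
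For state aggregation, Van Roy \cite{vanroy} and Dong, Van Roy, and Zhou \cite{dong} obtain a loss per step that is proportional to the approximation error, with no horizon factor. We obtain this for arbitrary linear features. Even in bandit problems, avoiding an amplification of about $\sqrt d$ requires exponentially many samples \cite{dkwy,lsw}.

\paragraph{Convexity and convex geometry.}
Convexity of the Bellman inequality underlies approximate linear programming \cite{alp}. Eliminating optimistic hypotheses by their average Bellman error is the idea of OLIVE \cite{jiang}. Our nets are a quantitative form of the illumination of a convex body by exterior light sources, studied by Boltyanski and Hadwiger; see \cite{bezdek}. Progress is measured by volume, as in cutting-plane methods \cite{gls}. The new step is to run the greedy policies of the light sources and to apply \eqref{eq:idea}.

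\paragraph{Smooth value functions.}
Regret bounds under smoothness or kernel assumptions are given in \cite{maran,hu}. The second-order saturation of positive operators goes back to Korovkin \cite{korovkin}. Our lower bound for smooth classes borrows multilinear extensions and restriction to a line from interactive proofs \cite{bfl,gkr}.

\section{Markov Decision Processes and Regret}

The state space is an arbitrary measurable space. Each state has a finite set of actions, whose size enters none of our regret bounds. Let $\Z$ be the set of state-action pairs. At time $t$ the learner observes $X_t$, chooses $A_t$, and then observes a reward $R_{t+1}$ and the next state. We write $Z_t=(X_t,A_t)$. The reward and transition laws are unknown.

We treat three criteria together. In each of them there are a function $Q^*$ and a number $g^*$ such that
\begin{equation}\label{eq:bellman}
g^*+Q^*(z)=E\bigl[R_{t+1}+\gamma V^*(X_{t+1})\mid Z_t=z\bigr],\qquad V^*(x):=\max_aQ^*(x,a),
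\end{equation}
and $\norm{Q^*}\le B$ for a known $B\ge1$. Time is divided into \emph{rounds} of at most $m$ steps.
\begin{itemize}[leftmargin=3em]
\item[(A)] \emph{Average reward.} There is one trajectory, $|R_t|\le1$, and $\gamma=1$. Then $g^*\in[-1,1]$ is the optimal gain and $Q^*$ is a relative value function. A round is a block of $m=\lfloor B\rfloor$ steps.
\item[(D)] \emph{Discounted.} There is one trajectory, $|R_t|\le1$, $\gamma<1$, and $g^*=0$. Since $\norm{Q^*}\le H$, we take $B\le H$. A round is a block of $m=\lfloor B\rfloor$ steps.
\item[(E)] \emph{Episodic.} Here $\gamma=1$ and $g^*=0$. A round is an episode of between $1$ and $m$ steps whose absolute rewards sum to at most $B$. It ends in a terminal state, where all value functions and features vanish. The step index is part of the state. An adaptive adversary may choose the initial states.
\end{itemize}

If the first $K$ rounds contain $T$ steps, we define the regret as the cumulative action gap
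\begin{equation}
\Reg:=\sum_{t<T}\bigl(V^*(X_t)-Q^*(Z_t)\bigr).
\end{equation}
Summing \eqref{eq:bellman} shows that this agrees with the usual notions. In (E), $E[\Reg]$ is the expected sum, over episodes, of the optimal value minus the return. In (A), it is within $2B$ of $Tg^*-E\sum_tR_{t+1}$. In (D), it is within $2B$ of $E\sum_t[(1-\gamma)V^*(X_t)-R_{t+1}]$, the discounted regret of \cite{liusu}.

\section{Linear Function Approximation by Extrapolation}

The learner is given a feature map $\phi:\Z\to\R^d$ and a vector $\psi\in\R^d$. For every $\theta\in\R^d$, set
\[
Q_\theta(z):=\ip{\phi(z)}\theta,\qquad V_\theta(x):=\max_aQ_\theta(x,a),\qquad g_\theta:=\ip\psi\theta,
\]
and let $\pi_\theta$ be a greedy policy for $Q_\theta$. In (D) and (E) we take $\psi=0$. In (A), one additional coordinate of $\theta$ can represent the unknown gain.

\begin{assumption}[Approximate realizability]\label{ass}
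The learner knows a symmetric convex body $\Theta\subset\R^d$ and a number $\zeta\ge0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\norm{Q_\theta}\le B$ and $|g_\theta|\le B$ for all $\theta\in\Theta$;
\item some $\theta^*\in\Theta$ satisfies $\norm{Q_{\theta^*}-Q^*}\le\zeta$ and $g_{\theta^*}=g^*$.
\end{enumerate}
\end{assumption}

Consider round $k$, and number its steps $t=0,\dots,\tau_k-1$. Let $x_k=X_0$ and $x_k'=X_{\tau_k}$ be its first and last states. The \emph{temporal-difference sum} of the round is
\begin{equation}\label{eq:F}
F_k(\theta):=\sum_{t<\tau_k}\gamma^t\bigl[R_{t+1}-g_\theta+\gamma V_\theta(X_{t+1})-Q_\theta(Z_t)\bigr].
\end{equation}
We use two properties of this function. First, $F_k$ is convex on $\R^d$, because $V_\theta$ is a maximum of linear functions of $\theta$. Second, if the round is played with $\pi_\ell$, then $Q_\ell(Z_t)=V_\ell(X_t)$ and the sum telescopes:
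\begin{equation}\label{eq:tel}
F_k(\ell)=\sum_{t<\tau_k}\gamma^t(R_{t+1}-g_\ell)+\gamma^{\tau_k}V_\ell(x_k')-V_\ell(x_k).
\end{equation}

To apply \eqref{eq:idea}, we must write every plausible coefficient as the midpoint of two points. One is a \emph{beacon}, whose greedy policy we may run. The other is a convex combination of \emph{anchors}, at which we may cut. The next proposition provides both sets.

\begin{proposition}[Beacons and anchors]\label{prop:frame}
For every convex body $P\subset\Theta$ there are finite sets $\LL\subset3\Theta$ and $\W\subset P$, with $|\LL|\le34^d$ and $|\W|\le5^d$, such that:
\begin{enumerate}[label=(\roman*)]
\item every $\theta\in P$ equals $\frac12(\ell+w)$ for some $\ell\in\LL$ and $w\in\conv\W$;
\item for every $w\in\W$ and $u\ne0$,
\[
\vol\{\theta\in P:\ip u{\theta-w}\le0\}\le\bigl(1-\tfrac12 4^{-d}\bigr)\vol P .
\]
\end{enumerate}
\end{proposition}

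\begin{proof}
We first find a large symmetric subset of $P$, using Stein's averaging argument \cite{stein}. By Fubini's theorem,
\[
\int_P\vol\bigl(P\cap(2c-P)\bigr)\,dc=\int_P\vol\bigl(\tfrac12(P+y)\bigr)\,dy=2^{-d}(\vol P)^2 .
\]
Hence there is $c\in P$ for which the symmetric convex body $D:=(P-c)\cap(c-P)$ has $\vol D\ge2^{-d}\vol P$. Distances below are measured in the norm with unit ball $D$.

Let $N_1$ be a maximal subset of $D$ with pairwise distances greater than $1/2$. Comparing volumes gives $|N_1|\le5^d$. Maximality gives $D\subset N_1+\frac12D$, and comparing support functions then gives $\frac12D\subset\conv N_1$. Set $\W:=c+\frac12N_1$, so that $c+\frac14D\subset\conv\W$.

Let $N_2$ be a maximal subset of $P$ with pairwise distances greater than $1/8$. The sets $y+\frac1{16}D$, $y\in N_2$, are disjoint and lie in $c+\frac{17}{16}(P-c)$. Thus $|N_2|\le17^d\vol P/\vol D\le34^d$. Set $\LL:=2N_2-c$. This set lies in $3\Theta$ because $\Theta$ is symmetric and convex.

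Every $\theta\in P$ can be written as $y+v$ with $y\in N_2$ and $v\in\frac18D$. Then $2\theta=(2y-c)+(c+2v)$, which proves (i). For (ii), the set $w+\frac12D$ lies in $c+D\subset P$ and is symmetric about $w$. The cut removes half of it, and this half has volume $\frac12 2^{-d}\vol D\ge\frac12 4^{-d}\vol P$.
\end{proof}

\section{The Algorithm and Its Invariants}

\subsection{The Beacon Algorithm}

Fix the number of rounds $K$ and a confidence level $\delta\in(0,1)$, and put $\iota:=\log(4K^2/\delta)$. The algorithm is optimistic with respect to the convex \emph{forecast}
\[
U_k(\theta):=g_\theta\quad\text{in (A)},\qquad U_k(\theta):=V_\theta(x_k)\quad\text{in (D) and (E)}.
\]

The algorithm maintains a convex body $P$, initially $\Theta$, and works in \emph{epochs}. At the start of an epoch it forms the sets $\LL$ and $\W$ of Proposition~\ref{prop:frame}, orders the beacons, and declares all of them active. For a beacon $\ell$, let $n_\ell$ and $t_\ell$ count the rounds and the steps played with $\pi_\ell$ in the current epoch. Let $S_\ell$ be the sum of $F_k$ over those rounds, and define
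\begin{equation}\label{eq:beta}
\beta_\ell:=30B\bigl(\sqrt{n_\ell\iota}+\iota\bigr)+2\zeta t_\ell .
\end{equation}
To \emph{cut at $w$ with a convex function $f$} means to take a subgradient $u$ of $f$ at $w$, replace $P$ by $\{\theta\in P:\ip u{\theta-w}\le0\}$, and start a new epoch. Round $k$ proceeds as follows.
\begin{enumerate}
\item \emph{Select.} Let $\ell$ be the first active beacon that maximizes $U_k$, and let $w$ be an anchor that maximizes $U_k$. If $U_k(w)>U_k(\ell)$, cut at $w$ with $U_k$ and repeat this step. Otherwise set $\ell_k:=\ell$.
\item \emph{Act.} Follow $\pi_\ell$ for the whole round, and update $n_\ell$, $t_\ell$, and $S_\ell$.
\item \emph{Test.} If $S_\ell(w)>\beta_\ell$ for some anchor $w$, cut at $w$ with $S_\ell$. Otherwise, if $S_\ell(\ell)<-3\beta_\ell$, deactivate $\ell$.
\end{enumerate}
All choices are made by fixed measurable rules. If no beacon is active, if $P$ has zero volume, or if more than $2d4^d\log(mK)$ cuts have been made, the algorithm aborts and acts arbitrarily from then on.

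No trajectory needs to be stored. The algorithm uses only the values of $S_\ell$ at $\ell$ and at the anchors, and one subgradient at each anchor. All of these are running sums.

\subsection{Invariants of the Iterates}

Define a small convex set around the target coefficient,
\[
\Theta^*:=\theta^*+\frac1{mK}(\Theta-\theta^*)\subset\Theta .
\]
The following statement is deterministic.

\begin{proposition}[Soundness and optimism]\label{prop:inv}
Suppose that every time Step 3 is executed,
\begin{equation}\label{eq:good}
|S_\ell(\theta)|\le\beta_\ell\qquad\text{for all }\theta\in\Theta^*.
\end{equation}
Then $\Theta^*\subset P$ at all times, the algorithm never aborts, and $U_k(\ell_k)\ge U_k(\theta^*)$ in every round.
\end{proposition}

\begin{proof}
Suppose that $\Theta^*\subset P$ at the start of an epoch. Fix $\theta\in\Theta^*$ and write $\theta=\frac12(\ell'+w')$ with $\ell'\in\LL$ and $w'\in\conv\W$.

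We claim that $\ell'$ stays active throughout the epoch. Step 3 can deactivate $\ell'$ only when $S_{\ell'}\le\beta_{\ell'}$ at every anchor, and hence at $w'$. In that case, convexity and \eqref{eq:good} give
\[
S_{\ell'}(\ell')\ge2S_{\ell'}(\theta)-S_{\ell'}(w')\ge-3\beta_{\ell'},
\]
so $\ell'$ is not deactivated. Consequently, the maximizers $\ell$ and $w$ in Step 1 exist and satisfy
\begin{equation}\label{eq:opt}
U_k(\theta)\le\tfrac12\bigl(U_k(\ell')+U_k(w')\bigr)\le\tfrac12\bigl(U_k(\ell)+U_k(w)\bigr).
\end{equation}
If Step 1 makes no cut, the right side is at most $U_k(\ell_k)$. Taking $\theta=\theta^*$ proves optimism.

Next, whenever the algorithm cuts at $w$ with $f$, we have $f(\theta)<f(w)$. In Step 1 this follows from \eqref{eq:opt}, and in Step 3 it follows from \eqref{eq:good}. The subgradient therefore satisfies $\ip u{\theta-w}\le f(\theta)-f(w)<0$. So $u\ne0$, and $\theta$ survives the cut. By induction, $\Theta^*\subset P$ in every epoch.

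Finally, $\vol\Theta^*=(mK)^{-d}\vol\Theta$. By Proposition~\ref{prop:frame}(ii), there are at most $2d4^d\log(mK)$ cuts.
\end{proof}

\section{Regret of the Beacon Algorithm}

Define
\begin{equation}\label{eq:M}
M:=13\cdot144^d\log(emK).
\end{equation}

\begin{theorem}[Regret from realizability alone]\label{thm:main}
Suppose Assumption~\ref{ass} holds. In each of the settings \textup{(A)}, \textup{(D)}, and \textup{(E)}, with probability at least $1-\delta$, the beacon algorithm satisfies
\[
\Reg\le350B\bigl(\sqrt{MK\iota}+M\iota\bigr)+20\zeta T .
\]
\end{theorem}

The first term has the form of the regret of a bandit with $M$ arms. The discount factor does not appear in it, and the episode length appears only inside the logarithm in \eqref{eq:M}. The second term cannot be improved by more than a constant. To see this, take one state, zero features, and far more than $T$ actions, one of which has mean reward $\zeta$ while the rest have mean zero.

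\begin{remark}
In (E), one coefficient vector is shared by all steps, as in \cite{was}. The features may depend on the step. If each step has its own coefficient vector, then $d$ must count all of their coordinates, and the bound is no longer horizon-free. We also note that our learner chooses its own actions, whereas \cite{wang} estimates a Q-function from a fixed behavior policy.
\end{remark}

\begin{corollary}[Expected regret]\label{cor:exp}
Take $\delta=1/(2K^2)$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item In \textup{(A)} and \textup{(D)},
$E[\Reg]\le C\,12^d\sqrt{BT}\log(2T)+20\zeta T$.
\item In \textup{(E)} with $B=1$,
$E[\Reg]\le C\,12^d\sqrt{K\log(2K)\log(2mK)}+20\zeta E[T]$.
\end{enumerate}
\end{corollary}

Proposition~\ref{prop:frame} does not specify how to compute the beacons. Using ellipsoids makes the algorithm fully explicit, at the cost of a factor $\log d$ in the exponent. Appendix~\ref{app:ell} proves the following statement.

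\begin{corollary}[Fixed-parameter tractability]\label{cor:fpt}
Suppose that $\Theta$ is the Euclidean unit ball. A deterministic variant of the algorithm satisfies Theorem~\ref{thm:main} with $M=(4d^2+1)^d\bigl(1+8d(d+2)\log(mK)\bigr)$. It stores $(2d)^{O(d)}$ real numbers and performs $(2d)^{O(d)}(T+\log m)$ arithmetic operations, square roots, and greedy maximizations.
\end{corollary}

The next theorem shows that Corollary~\ref{cor:exp} is tight up to logarithms and the base of the exponential. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $B\ge9$, and $K\ge1$. Consider \textup{(A)}, or \textup{(D)} with $H=B$, or \textup{(E)} with $m\ge d$. For every learner there is an MDP satisfying Assumption~\ref{ass} with $\zeta=0$ on which
\[
E[\Reg]\ge cB\min\bigl\{K,\;e^{cd}\sqrt K\bigr\}.
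\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

The proof has three steps.
\begin{enumerate}
\item Show that the noise accumulated in one round has scale $B$, however long the round is.
\item Verify condition \eqref{eq:good} with high probability.
\item Express the regret through the temporal-difference sums of the beacons that were played.
\end{enumerate}

\subsection{The Noise of One Round}

Let $\cF_k$ contain everything observed or chosen up to the selection of $\ell_k$, including $x_k$. With the steps of round $k$ numbered as in \eqref{eq:F}, define
\[
\xi_k:=\sum_{t<\tau_k}\gamma^t\bigl[R_{t+1}-g^*+\gamma V^*(X_{t+1})-Q^*(Z_t)\bigr],\qquad
W_k:=\sum_{t<\tau_k}\gamma^t\bigl[V^*(X_t)-Q^*(Z_t)\bigr].
\]
By \eqref{eq:bellman}, the summands of $\xi_k$ are martingale differences. Telescoping gives
\begin{equation}\label{eq:W}
W_k-\xi_k=V^*(x_k)-\gamma^{\tau_k}V^*(x_k')-\sum_{t<\tau_k}\gamma^t(R_{t+1}-g^*).
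\end{equation}
In (D), every weight satisfies $\gamma^t\ge(1-1/H)^{H-1}\ge1/e$. Hence, in all three settings,
\begin{equation}\label{eq:RegW}
\Reg\le e\sum_{k=1}^KW_k .
\end{equation}

\begin{lemma}\label{lem:noise}
We have $|W_k-\xi_k|\le4B$ and $E[W_k^j\mid\cF_k]\le j!\,(4B)^j$ for every integer $j\ge1$. Moreover,
\[
E\bigl[e^{\lambda\xi_k}\mid\cF_k\bigr]\le e^{128B^2\lambda^2}\qquad\text{for }|\lambda|\le\frac1{16B}.
\]
\end{lemma}

\begin{proof}
In every setting, $\sum_{t<\tau_k}|R_{t+1}|\le B$ and $\tau_k|g^*|\le B$. So the first claim follows from \eqref{eq:W}.

Let $a_t\ge0$ be the summands of $W_k$, with $a_t=0$ for $t\ge\tau_k$. Apply the same telescoping from step $i$ onward. It shows that the conditional expectation of $\sum_{t\ge i}a_t$, given the history up to $Z_i$, is at most $4B$. We now use Khasminskii's argument \cite{khas}. We have
\[
W_k^j\le j!\sum_{t_1\le\dots\le t_j}a_{t_1}\cdots a_{t_j}.
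\]
Summing over $t_j$ conditionally on the history up to $Z_{t_{j-1}}$ contributes a factor of at most $4B$. Repeating this for each index proves the moment bound.

It follows that $E[|\xi_k|^j\mid\cF_k]\le2^{j-1}(j!+1)(4B)^j\le j!\,(8B)^j$. Since $E[\xi_k\mid\cF_k]=0$,
\[
E\bigl[e^{\lambda\xi_k}\mid\cF_k\bigr]\le1+\sum_{j\ge2}(8B|\lambda|)^j\le1+128B^2\lambda^2 .\qedhere
\]
\end{proof}

\subsection{The Confidence Event}

A \emph{run} is the set of all rounds, among the first $K$, that use a given beacon in a given epoch. The rounds of a run need not be consecutive.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for every run and every $n$ up to its size, the sum of $\xi_k$ over the first $n$ rounds of the run has absolute value at most $24B(\sqrt{n\iota}+\iota)$. On this event, \eqref{eq:good} holds.
\end{lemma}

\begin{proof}
Fix $j,n\le K$. For $k\ge j$, let $I_k$ be the indicator that round $k$ uses the same epoch and beacon as round $j$. Then $I_k$ is $\cF_k$-measurable. Put $\lambda:=\min\{1,\sqrt{\iota/n}\}/(16B)$. By Lemma~\ref{lem:noise}, for either sign,
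\[
\exp\Bigl(\sum_{i=j}^kI_i\bigl(\pm\lambda\xi_i-128B^2\lambda^2\bigr)\Bigr),\qquad k\ge j-1,
\]
is a nonnegative supermartingale that starts at one. By Ville's inequality, both processes stay below $e^\iota$ with probability at least $1-2e^{-\iota}$. On that event, whenever $\sum_{i=j}^kI_i=n$,
\[
\Bigl|\sum_{i=j}^kI_i\xi_i\Bigr|\le128B^2\lambda n+\frac\iota\lambda\le24B\bigl(\sqrt{n\iota}+\iota\bigr).
\]
A union bound over $(j,n)$ proves the first claim, with $j$ taken to be the first round of the run.

For $\theta\in\Theta^*$, Assumption~\ref{ass} gives $\norm{Q_\theta-Q^*}\le\zeta+2B/(mK)$ and $|g_\theta-g^*|\le2B/(mK)$. Hence
\[
|F_k(\theta)-\xi_k|\le2\zeta\tau_k+\frac{6B}K .
\]
Summing over at most $K$ rounds and using $\iota\ge1$ gives \eqref{eq:good}.
\end{proof}

\subsection{Regret Decomposition}

We work on the event of Lemma~\ref{lem:conf}, so Proposition~\ref{prop:inv} applies. The number of nonempty runs is at most
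\[
34^d\bigl(1+2d4^d\log(mK)\bigr)\le2d\,136^d\log(emK)\le M .
\]
Put $\Sigma:=\sqrt{MK\iota}+M\iota$. If the runs have sizes $n_1,n_2,\dots$, the Cauchy--Schwarz inequality gives $\sum_i(\sqrt{n_i\iota}+\iota)\le\Sigma$. In particular, Lemma~\ref{lem:conf} gives
\begin{equation}\label{eq:p1}
\sum_{k=1}^K\xi_k\le24B\Sigma .
\end{equation}

Call a round \emph{final} if it is the last round of its run, and \emph{regular} otherwise. There are at most $M$ final rounds, and round $K$ is one of them. By Lemma~\ref{lem:noise},
\begin{equation}\label{eq:p2}
\sum_{k\text{ final}}(W_k-\xi_k)\le4BM .
\end{equation}
For a regular round, combine \eqref{eq:tel} and \eqref{eq:W} to obtain
\begin{equation}\label{eq:dec}
W_k-\xi_k=-F_k(\ell_k)+(g^*-g_{\ell_k})\sum_{t<\tau_k}\gamma^t+\Delta_k,
\end{equation}
where
\[
\Delta_k:=\gamma^{\tau_k}(V_{\ell_k}-V^*)(x_k')-o_k,\qquad o_k:=(V_{\ell_k}-V^*)(x_k).
\]
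We bound the three terms of \eqref{eq:dec} in turn.

\paragraph{Temporal-difference term.}
After the last regular round of a run, its beacon is used again in the same epoch. So Step 3 neither made a cut nor deactivated the beacon, and $S_\ell(\ell)\ge-3\beta_\ell$ at that time. At that time $S_\ell$ is exactly the sum of $F_k$ over the regular rounds of the run. Summing over runs and using \eqref{eq:beta},
\begin{equation}\label{eq:p3}
-\sum_{k\text{ regular}}F_k(\ell_k)\le90B\Sigma+6\zeta T .
\end{equation}

\paragraph{Gain term.}
This term is zero in (D) and (E). In (A) it is nonpositive, because optimism gives $g_{\ell_k}\ge g_{\theta^*}=g^*$.

\paragraph{Boundary term.}
Since $\ell_k\in3\Theta$, we have $|o_k|\le4B$. In (D) and (E), optimism also gives $o_k\ge-\zeta$. If round $k$ is regular, then $\ell_{k+1}$ is selected in the same epoch, from the same set of active beacons.
\begin{itemize}
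\item In (A), the forecast does not depend on the round. So $\ell_{k+1}=\ell_k$ and $\Delta_k=o_{k+1}-o_k$.
\item In (D), Step 1 gives $V_{\ell_k}(x_{k+1})\le V_{\ell_{k+1}}(x_{k+1})$. So $\Delta_k\le\gamma^mo_{k+1}-o_k\le o_{k+1}-o_k+\zeta$.
\item In (E), the state $x_k'$ is terminal. So $\Delta_k=-o_k\le\zeta$.
\end{itemize}
The regular rounds form at most $M$ intervals, since each interval is followed by a final round. Telescoping on each interval and using $K\le T$,
\begin{equation}\label{eq:p4}
\sum_{k\text{ regular}}\Delta_k\le8BM+\zeta T .
\end{equation}

Combining \eqref{eq:p1}--\eqref{eq:p4} and using $M\le\Sigma$ gives $\sum_kW_k\le126B\Sigma+7\zeta T$. Together with \eqref{eq:RegW}, this proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
By Lemma~\ref{lem:noise} and \eqref{eq:RegW}, $(E[\Reg^2])^{1/2}\le4\sqrt2\,eBK$. By the Cauchy--Schwarz inequality, the failure event of Theorem~\ref{thm:main} therefore contributes at most $4eB$ to $E[\Reg]$. If $M\iota\le K$, then $M\iota\le\sqrt{MK\iota}$. Otherwise, $E[\Reg]\le4eBK\le4eB\sqrt{MK\iota}$ directly. In both cases $E[\Reg]\le CB\sqrt{MK\iota}+20\zeta E[T]$. This gives (ii). For (i), use $mK=T$ and $m\ge B/2$.
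\end{proof}

\section{Applications and Architectures}

Throughout this section we consider (D) with $B=H$.

\subsection{Frozen Neural Networks}

In \cite{wang}, a frozen network supplies $J$ normalized activation patterns $\phi_1,\dots,\phi_J:\Z\to[0,1]$. Its output layer represents the functions $J^{-1}\sum_j\vartheta_j\phi_j$ with $|\vartheta_j|\le H$. Suppose that one of these is within $\zeta_0$ of $Q^*$, and that the patterns have an $\epsilon$-net of size $\mathcal N(\epsilon)$ in the sup norm.

Replace each pattern by a nearest point of the net. Then Assumption~\ref{ass} holds with $d=\mathcal N(\epsilon)$, with $\Theta$ the $\ell_1$ ball of radius $H$, and with $\zeta=\zeta_0+H\epsilon$. Corollary~\ref{cor:exp} gives
\[
\frac{E[\Reg]}T\le C\,12^{\mathcal N(\epsilon)}\sqrt{\frac HT}\,\log(2T)+20(\zeta_0+H\epsilon).
\]
With $\epsilon=0$, the limiting average action gap is at most $20\zeta_0$. It vanishes whenever the output layer can represent $Q^*$.

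The two approaches make opposite trades. The estimation error in \cite{wang} is logarithmic in the covering number, but the limit carries the bias in \eqref{eq:wang}. We remove that bias and pay exponentially in the dimension. By Theorem~\ref{thm:lower}, an exponential payment is necessary for general features.

\subsection{Smooth Functions of a Latent Embedding}

The kernel architecture of \cite{wang} smooths over a known embedding $e:\Z\to[0,1]^p$. The natural assumption there is that $Q^*/H=f\circ e$ with $\norm f_{C^s}\le1$, meaning that all partial derivatives of $f$ of order at most $s$ are bounded by one. In a bandit problem, this class requires order $\epsilon^{-2-p/s}$ steps to reach average regret $\epsilon$, up to logarithms.

For a fixed linear class, Corollary~\ref{cor:exp} shows that RL costs only one more factor of $H$ than a bandit problem. Smooth functions are locally close to a linear class, so one might hope for a bounded horizon exponent here too, at least when $s$ is large. The next theorem rules this out.

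\begin{theorem}[Horizon cost of smooth classes]\label{thm:smooth}
Fix integers $p,s\ge1$, and put $r:=\lceil\log_2(p+1)\rceil$. There are $c>0$ and $H_0$, depending only on $p$ and $s$, with the following property. Let $H\ge H_0$, $\epsilon>0$, and $\epsilon^{p/s}\le cH^{-2r-1}$. Then there are a finite state-action space $\Z$ and a map $e:\Z\to[0,1]^p$ such that, for every learner and every
\[
T\le c\,\epsilon^{-2-p/s}H^{p/2-2r-1},
\]
some MDP with $Q^*/H=f\circ e$ and $\norm f_{C^s}\le1$ has expected regret at least $c\epsilon T$ in its first $T$ steps.
\end{theorem}

The exponent $p/2$ has a simple interpretation. A positive kernel of bandwidth $\sigma$ generally has bias of order $\sigma^2$, however smooth its input is. To offset the factor $H$ in \eqref{eq:wang}, one must shrink $\sigma$ by a factor $\sqrt H$. This multiplies the number of resolution cells by $H^{p/2}$. Theorem~\ref{thm:smooth} says that every algorithm pays nearly this factor. We do not prove a matching upper bound here.

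The proof is in Appendix~\ref{app:smooth}. It builds an MDP in which the agent keeps collecting small hidden rewards only while it holds a true claim about a secret vector. An interactive proof prevents false claims from turning into true ones. It also keeps the claims short, so that $Q^*$ has few pieces.

\appendix

\section{Proof of Corollary~\ref{cor:fpt}}\label{app:ell}

Let $P$ be an ellipsoid, initially $\Theta$. In affine coordinates in which $P$ is the unit ball, take the $2d$ anchors $\pm e_i/(2d)$ and the grid $d^{-2}\{-2d^2,\dots,2d^2\}^d$.

If some anchor lies outside $\Theta$, cut at it with the Euclidean norm of the original coordinates. This cut preserves all points of $\Theta$. Otherwise, let the beacons be the grid points that lie in $3\Theta$.

The convex hull of the anchors contains the cube of side $d^{-2}$ centered at the origin. Thus every $\theta\in P\cap\Theta$ is the midpoint of a grid point $\ell$ and a point $w\in\conv\W\subset\Theta$. Since $\ell=2\theta-w\in3\Theta$, this grid point is a beacon. So Proposition~\ref{prop:frame}(i) holds on $P\cap\Theta$, which is all that Proposition~\ref{prop:inv} uses.

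After a rotation, a cut at an anchor keeps only points with $-1\le\theta_1\le1/(2d)$. With $\eta:=1/(d+2)$, these points lie in the ellipsoid
\[
\Bigl\{\theta:\ |\theta|^2+\eta(\theta_1+1)\Bigl(\theta_1-\frac1{2d}\Bigr)\le1\Bigr\},
\]
which we take as the next $P$. Completing the square shows that the squared ratio of the volumes is at most
\[
\frac{\bigl(1+\eta/(2d)+\eta^2/4\bigr)^d}{1+\eta}\le\exp\Bigl(-\frac\eta2+\frac{(d+2)\eta^2}4\Bigr)=e^{-\eta/4}.
\]
Under \eqref{eq:good} there are therefore at most $8d(d+2)\log(mK)$ cuts, and we use this number as the threshold for aborting. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

A subgradient of $F_k$ at $w$ is
\[
\sum_{t<\tau_k}\gamma^t\bigl[\gamma\phi(X_{t+1},\pi_w(X_{t+1}))-\phi(Z_t)-\psi\bigr].
\]
Hence each step of the MDP needs $2d+1$ greedy maximizations. Each execution of Step 1, and each new epoch, needs one pass over the beacons. This gives the stated bounds on time and memory.\qed

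\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Restarts}

Both lower bounds use the following device. Take an MDP with optimal functions $\widetilde Q$ and $\widetilde V$ for the discount factor $\bar\gamma:=\gamma(1-\kappa)$. Modify it so that at every step, independently with probability $\kappa$, the next state is drawn from a fixed law $\nu$. The initial state is also drawn from $\nu$. Substitution in \eqref{eq:bellman} shows that the modified MDP has
\begin{equation}\label{eq:restart}
Q^*=\widetilde Q,\quad g^*=\kappa\,\nu(\widetilde V)\quad\text{in (A)},\qquad\qquad
Q^*=\widetilde Q+\gamma\kappa H\nu(\widetilde V)\quad\text{in (D)}.
\end{equation}
In particular, the action gaps are unchanged.

The \emph{planned action} at time $t$ for a state $x$ is the action that the learner would take if the process restarted at $x$ at that time. It is a function of the earlier observations and of the learner's own randomness. It is therefore independent of whether the restart occurs.

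We also use the following bound. The Kullback--Leibler divergence from a fair sign to a sign with mean $\mu\in[0,\frac12]$ is $-\frac12\log(1-\mu^2)\le\mu^2$.

\subsection{The Construction}

Let $N:=\lfloor e^{(d-1)/196}\rfloor$, and choose $d_0$ so that $N\ge2$. Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give unit vectors $v_1,\dots,v_N\in\R^{d-1}$ with $|\ip{v_i}{v_j}|\le1/7$ for $i\ne j$. Put
\[
\Gamma_{ij}:=\frac{7\ip{v_i}{v_j}+2}9,\qquad \Gamma_{0j}:=\frac19 .
\]
Then $\Gamma_{jj}=1$, and $\Gamma_{ij}\in[\frac19,\frac13]$ for $i\ne j$. Let $\epsilon:=\frac17\min\{1,\sqrt{N/K}\}$, and let $j^*\in\{1,\dots,N\}$ be a secret index.

Consider (A) and (D) first. Take $\kappa:=2/B$. Then $\bar\gamma\ge2/3$ and $\Lambda:=1/(1-\bar\gamma)\in[B/3,B/2]$. The states are $0,\dots,N$, which pay nothing, and two absorbing states, which pay $+1$ and $-1$ per step. Restarts lead to state $0$. At state $i$, the actions are the indices $j\in\{1,\dots,N\}\setminus\{i\}$. Action $j$ leads to state $j$ with probability $\Gamma_{ij}/\bar\gamma\le\frac12$. Otherwise it leads to an absorbing state whose sign has mean $\mu_{ij}$.

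We choose the means so that
\begin{equation}\label{eq:hardQ}
\widetilde Q(i,j)=\Lambda\epsilon\,\Gamma_{ij}\Gamma_{jj^*}.
\end{equation}
A product of two off-diagonal entries of $\Gamma$ is at most $1/9$. So \eqref{eq:hardQ} gives $\widetilde V(i)=\Lambda\epsilon\Gamma_{ij^*}$ for $i\ne j^*$, and $0\le\widetilde V(j^*)\le\Lambda\epsilon$. The Bellman equation reads
\[
\widetilde Q(i,j)=\Gamma_{ij}\widetilde V(j)+(\bar\gamma-\Gamma_{ij})\Lambda\mu_{ij}.
\]
It holds with $\mu_{ij}=0$ for $j\ne j^*$, and with some $\mu_{ij^*}\in[0,\epsilon]$.

By \eqref{eq:restart} and \eqref{eq:hardQ}, both $Q^*$ and $g^*$ are linear in $\theta^*=(v_{j^*},1)$, with features that do not depend on $j^*$. Let $\Theta$ be the product of the unit ball and $[-1,1]$. The additive constant in \eqref{eq:restart} is at most $\Lambda$, so $\norm{Q_\theta}\le2\Lambda\le B$ on $\Theta$. Thus Assumption~\ref{ass} holds with $\zeta=0$.

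\subsection{The Regret}

Compare this MDP with the reference model in which all $\mu_{ij}$ vanish. In $T\le BK$ steps, the expected number of visits to $\{0,\dots,N\}$ is at most $2(1+\kappa T)\le6K$. The two models differ only at action $j^*$. By the chain rule, the divergence from the reference law of the history to its true law, averaged over a uniform $j^*$, is at most $6\epsilon^2K/N$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Hence, at every time, the planned action for state $0$ differs from $j^*$ with probability at least $1-1/N-1/4\ge1/4$. Such an action has gap at least $2\Lambda\epsilon/27$. The expected regret, averaged over $j^*$, is therefore at least $\kappa\Lambda\epsilon T/54\ge\epsilon BK/162$.

For (E), take $\bar\gamma=1$ and $\Lambda=B$, and start each episode at state $0$. In place of entering an absorbing state, pay $\pm B$ and end the episode. At the $m$-th step, force the episode to end with a sign of mean $\epsilon\Gamma_{ij}\Gamma_{jj^*}$. Then \eqref{eq:hardQ} holds at every step. The $m$-th step is reached with probability at most $2^{1-m}\le1/N$, so the average divergence is at most $3\epsilon^2K/N$. The same argument, applied to the first action of each episode, gives regret at least $\epsilon BK/54$.\qed

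\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

All implicit constants in this appendix depend only on $p$ and $s$. We use restarts with $\kappa:=1/H$, so that $\bar\gamma=\gamma^2$. Let $\F$ be a prime field with $rH\le|\F|\le4rH$. Put $\rho:=r/|\F|\le1/H$, and define $\alpha$ by
\begin{equation}\label{eq:alpha}
\bar\gamma^2(1-\rho)(1+\alpha)=1 .
\end{equation}
For large $H$ we have $4/H\le\alpha\le6/H$. Set $q:=\lfloor1/(p\sqrt\alpha)\rfloor$, which has order $\sqrt H$. For large $H$ we have $4\le q<|\F|$, and we regard $[q]:=\{1,\dots,q\}$ also as a subset of $\F$. Finally, put
\[
\Lambda:=\epsilon H,\qquad \mu:=\frac{\alpha\Lambda}{1+\alpha}\le6\epsilon,\qquad L:=\frac{\bar\gamma\rho\Lambda}{1-\bar\gamma^2}\le\Lambda .
\]
Then $\mu q^2$ has order $\Lambda$. By taking $c$ small, we may assume that $\epsilon\le1/12$.

\subsection{One Copy of the Construction}

The secret is a vector $v\in[q]^p$. Fix distinct points $b_0,\dots,b_p\in\{0,1\}^r$. Let $\hat v$ be the multilinear polynomial over $\F$ that equals $v_i$ at $b_i$ for $1\le i\le p$ and vanishes at the other points of $\{0,1\}^r$. A \emph{claim} is a pair $\omega=(x,y)\in\F^r\times\F$, and it is \emph{true} if $\hat v(x)=y$. The initial claim $(b_0,0)$ is always true.

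\paragraph{Claim states.}
Every claim $\omega$ is a state, and its actions are the vectors $w\in[q]^p$. The reward is a sign with mean $\mu\one\{\omega\text{ true},\,w=v\}$. The next state is $(\omega,G)$, where $G=G_1\times\dots\times G_p\subset[q]^p$ is a random box, recorded through its factors.

For each $i,j\in[p]$ and $l\in[q^2]$ with $(j,l)\ne(i,1)$, give probability $\alpha$ to the box
\[
\bigl\{u\in[q]^p:\ u_{i'}=w_{i'}\text{ for }i'<i,\quad u_i\ne w_i,\quad (u_j-w_j)^2\ge l\bigr\},
\]
where the square is computed in the integers. These probabilities sum to at most $\alpha p^2q^2\le1$. Give the remaining probability to the box whose factors are all empty.

If $v=w$, then $v$ lies in none of these boxes. If $v\ne w$, then $v$ can lie only in boxes for which $i$ is the first coordinate where $v$ and $w$ differ. Counting the pairs $(j,l)$ gives
\begin{equation}\label{eq:box}
\Pr(v\in G)=\alpha\bigl(|v-w|^2-1\bigr)_+ .
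\end{equation}

\paragraph{Proof states.}
At the state $((x,y),G)$ the agent may \emph{quit}, which leads to an absorbing state. Quitting, and every step in the absorbing state, pays $(1-\bar\gamma)L\le2\epsilon$. Thus quitting has value $L$.

The other actions are pairs $(i,h)$. Here $i\in[p]$, and $h$ is a univariate polynomial over $\F$ of degree at most $r$ with $h(0)=y$ and $h(1)\in[q]\setminus G_i$. Such an action pays nothing and leads to the claim
\[
\bigl(x+t(b_i-x),\,h(t)\bigr),\qquad t\text{ uniform in }\F .
\]

Call the action \emph{honest} if $h$ is the polynomial $t\mapsto\hat v(x+t(b_i-x))$. An honest action is available exactly when $(x,y)$ is true and $v\notin G$, and it always leads to a true claim. Any other action $(i,h)$ leads to a true claim with probability at most $\rho$, because distinct polynomials of degree at most $r$ agree at no more than $r$ points.

\begin{lemma}\label{lem:values}
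The optimal $\bar\gamma$-discounted values at claim states are
\begin{equation}\label{eq:quad}
\widetilde Q(\omega,w)=\bar\gamma L+\one\{\omega\text{ true}\}\bigl(\Lambda-\mu|w-v|^2\bigr).
\end{equation}
The value of the action $(i,h)$ at $((x,y),G)$ lies in $[0,2\Lambda]$ and, for fixed $v$, depends only on $(x,i,h)$.
\end{lemma}

\begin{proof}
We verify that the candidate $\widetilde V(\omega)=\bar\gamma L+\Lambda\one\{\omega\text{ true}\}$ extends to a solution of the Bellman equation. Under this candidate, the action $(i,h)$ has value
\[
\bar\gamma^2L+\bar\gamma\Lambda\Pr(\text{the next claim is true}).
\]
Since $L=\bar\gamma^2L+\bar\gamma\rho\Lambda$, a dishonest action is worth at most $L$, and an honest action is worth $L+\bar\gamma(1-\rho)\Lambda$. Hence
\[
\widetilde V(\omega,G)=L+\bar\gamma(1-\rho)\Lambda\,\one\{\omega\text{ true},\ v\notin G\}.
\]
At a false claim, every action therefore has value $\bar\gamma L$. At a true claim, \eqref{eq:alpha} and \eqref{eq:box} show that action $w$ has value
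\[
\mu\one\{w=v\}+\bar\gamma L+\frac\Lambda{1+\alpha}\Bigl(1-\alpha\bigl(|v-w|^2-1\bigr)_+\Bigr)=\bar\gamma L+\Lambda-\mu|w-v|^2 .
\]
Maximizing over $w$ returns the candidate. The Bellman equation has a unique solution, so the lemma follows.
\end{proof}

\subsection{Smooth Embedding}

Take $J$ copies of this MDP with separate secrets, and restart at the initial claim of a uniformly random copy. By \eqref{eq:restart}, $Q^*=\widetilde Q+\gamma(\bar\gamma L+\Lambda)$.

Divide the state-action pairs of each copy into groups. There is one group for each claim, one for each triple $(x,i,h)$, and one for quitting and the absorbing state. This gives $O(|\F|^{2r+1})=O(H^{2r+1})$ groups per copy. By Lemma~\ref{lem:values}, on the group of a claim, $Q^*/H$ is a quadratic polynomial in $w/q\in[0,1]^p$ with coefficients $O(\epsilon)$. On every other group it is a constant of size $O(\epsilon)$.

Assign to the groups disjoint subcubes of $[0,1]^p$ of side $\sigma$. On the group of a claim, let $e$ map $w/q$ affinely into the concentric cube of side $\sigma/2$. On every other group, let $e$ take the center of the subcube as its value. The map $e$ does not depend on the secrets.

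On each subcube, define $f$ as the corresponding polynomial times a rescaled smooth cutoff, which equals one on the inner cube and vanishes near the boundary. Set $f=0$ elsewhere. Then $Q^*/H=f\circ e$ and $\norm f_{C^s}=O(\epsilon\sigma^{-s})$. We choose $\sigma$ to be a sufficiently large multiple of $\epsilon^{1/s}$, so that $\norm f_{C^s}\le1$. By the hypothesis on $\epsilon$, there is room for $J\ge1$ copies, with $J$ of order $\epsilon^{-p/s}H^{-2r-1}$.

\subsection{The Regret}

Draw the secrets independently and uniformly. Fix one copy, with secret $v$, and condition on the other secrets. In the reference model, all rewards at the claim states of this copy are fair signs. The transitions and action sets do not depend on the secrets. So the reference model does not depend on $v$, and it differs from the true model only when the action $w=v$ is played in this copy.

The learner cannot influence the restarts, so it spends an expected $T/J$ steps in the copy. By the chain rule, the divergence from the reference law of the history to its true law, averaged over $v$, is at most
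\[
\frac{\mu^2T}{Jq^p}=O\bigl(T\epsilon^{2+p/s}H^{2r+1-p/2}\bigr).
\]
This is at most $1/8$ when $c$ is small. By Pinsker's inequality, the average total variation distance is then at most $1/4$.

Let $w$ be the planned action at time $t$ for the initial claim of this copy. In the reference model $w$ is independent of $v$, so $|w_1-v_1|\ge q/8$ with probability at least $1/2$. In the true model this event therefore has probability at least $1/4$. By \eqref{eq:quad}, the gap of $w$ is then at least $\mu q^2/64$, which has order $\epsilon H$.

A restart to this copy occurs at time $t$ with probability at least $1/(HJ)$. Summing over the copies and over $t<T$, the expected regret, averaged over the secrets, is at least $c\epsilon T$. Some choice of the secrets attains this bound.\qed

\end{document}
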